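\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathtt{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cov}{\mathtt{cov}}
\newcommand{\cl}{\mathtt{cl}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\CPI}{\mathrm{CPI}}
\newcommand{\TCPI}{\mathrm{CPI}_{\mathrm{tree}}}
\newcommand{\Clo}{\mathrm{Closure}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Meet}{\textup{(Meet)}}
\newcommand{\Sig}{\textup{(Sig)}}
\newcommand{\Rel}{\textup{(RelSig)}}
\newcommand{\PiP}{\Pi_2^{\mathrm P}}
\newcommand{\ThP}{\Theta_2^{\mathrm P}}

\title{Coverage-Based Explanations under Constraints:\\
A Complexity Trichotomy over All Finite Domains}
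\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coverage-based prime-implicant explanation (CPI-Xp) is a sufficient reason
for a decision that covers a maximal set of feasible instances. Cooper and
Amgoud proved that testing a sufficient reason for this property is
$\PiP$-complete when the constraints are unrestricted. We determine the
complexity of the test for every finite constraint language over every finite
domain. It is NP-complete, $\ThP$-complete or $\PiP$-complete, and two explicit
conditions on polymorphisms tell which. The hardest case occurs exactly when an
explanation can have exponentially many minimal generalisations; for all other
languages their number is linear. For decision trees we identify the
polynomial-time languages, and obtain a P\,/\,coNP-complete\,/\,$\PiP$-complete
trichotomy for all conservative languages, including all Boolean ones.
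\end{abstract}

\section{Introduction}

A person who is refused a loan may ask which facts in their file were enough to
cause the refusal. An \emph{abductive explanation} answers with a set of feature
values that forces the decision. When features are linked by constraints, one
such answer can be a disguised special case of another. Cooper and
Amgoud~\cite{CA} therefore compare explanations by their \emph{coverage}, the
feasible instances to which they apply, and retain those of maximal coverage.
These are the CPI-Xp's.

The main complexity theorem of~\cite{CA} says that it is $\PiP$-complete to test
whether a sufficient reason is a CPI-Xp. In an application, however, constraints
have a known form: implications, rules, parity equations, comparisons. The
theorem does not say which forms cause the difficulty. We answer this question
for every finite set $\Gamma$ of relations over a finite domain. The paper makes
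three contributions.

The first is structural. Depending on $\Gamma$, the number of minimal ways to
enlarge the coverage of an explanation is either always linear in the number of
features, or exponential in the worst case. A condition on ternary polymorphisms
separates the two situations.

The second is our main result, Theorem~\ref{thm:main}. For each $\Gamma$ the test
is NP-complete, $\ThP$-complete or $\PiP$-complete, according to a decidable
criterion, and all three cases occur. The theorem of~\cite{CA} is thereby
strengthened in both directions. Hardness already holds for the single Horn rule
$x\wedge y\to z$, and for the single equation $x\oplus y=z$. On the other hand,
the test drops to NP for every language with a near-unanimity polymorphism.

The third concerns decision trees. We characterise the languages for which the
test is polynomial, assuming $\mathrm P\ne\mathrm{NP}$, and for these we also
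find a CPI-Xp in polynomial time. At the other extreme, one fixed tree and rules
with a single premise on three-valued features suffice for $\PiP$-completeness.

Section~\ref{sec:back} fixes notation, and Section~\ref{sec:limits} illustrates
what the known theorem leaves open. Section~\ref{sec:exits} develops the
structural results. Section~\ref{sec:complexity} gives the trichotomy,
Section~\ref{sec:trees} treats decision trees, and Section~\ref{sec:languages}
applies the criteria to concrete languages. Related work and open questions
close the main text. The appendix contains the proofs.

\section{Background}\label{sec:back}

Fix a finite domain $D$ with $|D|\ge2$ and a \emph{constraint language}
$\Gamma$, that is, a finite set of relations over $D$. Let $\F$ be a set of $n$
features with values in $D$. A \emph{$\Gamma$-formula} $\C$ is a finite set of
constraints $R(f_1,\dots,f_r)$, where $R\in\Gamma$ and the features
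$f_1,\dots,f_r$ need not be distinct. A feature with a smaller domain is
modelled by a unary constraint. An instance $y\in D^{\F}$ is \emph{feasible} if
it satisfies $\C$. We write $\CSP(\Gamma)$ for the problem of deciding whether a
$\Gamma$-formula has a feasible instance.

We explain the decision of a classifier $\kappa$ on a feasible instance $v$. An
instance $y$ is \emph{negative} if $\kappa(y)\ne\kappa(v)$, and \emph{positive}
otherwise. An explanation is a part of $v$, so we identify it with a set of
features.

\begin{definition}[\cite{CA}]
The \emph{coverage} $\cov(E)$ of $E\subseteq\F$ is the set of feasible instances
that agree with $v$ on $E$.
\begin{itemize}
\item $E$ is a \emph{weak AXpc} if $\cov(E)$ contains no negative instance.
\item $E'$ \emph{subsumes} $E$ if $\cov(E)\subseteq\cov(E')$, and does so
\emph{strictly} if the inclusion is strict.
\item A \emph{CPI-Xp} is a weak AXpc that no weak AXpc strictly subsumes. An
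\emph{mCPI-Xp} is a subset-minimal CPI-Xp.
\end{itemize}
\end{definition}

\begin{definition}[Testing problem]
The input of $\CPI(\Gamma)$ consists of a $\Gamma$-formula $\C$, a feasible
instance $v$, a classifier $\kappa$ given by a Boolean circuit, and a set
$E\subseteq\F$. The answer is yes iff no weak AXpc strictly subsumes $E$. In
$\TCPI(\Gamma)$ the classifier is a decision tree, each internal node of which
branches on the value of one feature.
\end{definition}

When $E$ is a weak AXpc, this is the question of Theorem~1 of~\cite{CA}. Our
upper bounds hold for every $E$, and our reductions always produce a weak AXpc.
Thus it makes no difference whether sufficiency of $E$ is promised.

An operation $\theta:D^k\to D$ is a \emph{polymorphism} of $\Gamma$ if, applied
coordinatewise to $k$ tuples of any $R\in\Gamma$, it gives a tuple of $R$. It is
\emph{idempotent} if $\theta(c,\dots,c)=c$ for all $c$. We write $\Pol(\Gamma)$
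for the set of \emph{idempotent} polymorphisms. This set contains the
projections and is closed under composition. Its members map feasible instances
to feasible instances, and the result agrees with $v$ on every feature on which
all the arguments do. A \emph{Siggers operation} is an operation $\sigma$
satisfying $\sigma(x,y,u,x)=\sigma(y,x,y,u)$ for all $x,y,u$.

We use three known results. The first is the CSP dichotomy theorem of Bulatov
and Zhuk, in the form provided by~\cite{Siggers,KMM}; see also~\cite{BKW}.

\begin{property}[\cite{Bulatov,Zhuk}]\label{p:csp}
Let $\Gamma'$ be a finite language over a finite domain. If $\Gamma'$ has a
Siggers polymorphism, not necessarily idempotent, then $\CSP(\Gamma')$ is in P.
Otherwise it is NP-complete.
\end{property}

\begin{property}[\cite{BJ,Siggers,KMM}]\label{p:trivial}
If $\Pol(\Gamma)$ contains no Siggers operation, then there are $B\subseteq D$
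and a surjection $\pi:B\to\{0,1\}$ with the following property. Every
$\theta\in\Pol(\Gamma)$, of arity $k$ say, maps $B^k$ into $B$ and has an index
$l$ such that $\pi(\theta(x_1,\dots,x_k))=\pi(x_l)$ on $B^k$.
\end{property}

The class $\ThP$ consists of the problems solvable in polynomial time with one
round of parallel queries to an NP oracle.

\begin{property}[\cite{BH,Wagner}]\label{p:theta}
Any constant number of rounds of parallel queries gives the same class $\ThP$.
Given Boolean formulas $\chi_1,\dots,\chi_{2m}$ among which the satisfiable ones
form a prefix, it is $\ThP$-hard to decide whether the number of satisfiable
ones is even.
\end{property}

\section{Limits}\label{sec:limits}

The hardness proof of~\cite{CA} designs both the constraints and the classifier
for the purpose of the reduction. Three examples show what remains to be
understood.

\paragraph{Easy constraints can behave very differently.}
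Without constraints, an explanation is generalised by deleting one feature, so
there are at most $n$ candidates to examine. This changes even under constraints
whose satisfiability is easy to decide.

\begin{example}\label{ex:horn}
Take Boolean features $s,p_1,q_1,\dots,p_m,q_m$ and the Horn constraints
$s\leftrightarrow(p_j\wedge q_j)$ for $1\le j\le m$. Let $v$ be the all-one
instance and $E=\F$. To enlarge the coverage, we must delete $s$ and at least one
of $p_j,q_j$ for every $j$. There are $2^m$ minimal ways to do so. With
implications $f\to f'$ alone, there are never more than $n$.
\end{example}

\paragraph{The domain matters.}
Rules with one premise are harmless for Boolean features. We shall see that they
are not harmless in general.

\begin{example}\label{ex:three}
Let $D=\{0,1,2\}$, and let $\Gamma_3$ consist of the binary relations
$(x=c)\to(y=c')$ for $c,c'\in D$. For this language the test is $\PiP$-complete
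even with a fixed decision tree.
\end{example}

\paragraph{Few candidates may be hard to identify.}
Even if there are few generalisations, it can be hard to tell whether deleting a
feature enlarges the coverage at all.

\begin{example}\label{ex:four}
Let $D=\{0,1,2,3\}$, with $\pi(0)=\pi(1)=0$ and $\pi(2)=\pi(3)=1$. Let
$\Gamma_4=\{R,N\}$, where
\[
R=\{(x,y,z)\mid \pi(x)+\pi(y)+\pi(z)=1\},\qquad
N=(\{0\}\times D)\cup\{(1,2),(1,3)\}.
\]
We shall see that the number of minimal generalisations is linear here, and that
the test is $\ThP$-complete.
\end{example}

\textbf{In summary}, neither the arity of the constraints nor the complexity of
their satisfiability problem determines the cost of the test.

\section{Explanations and their exits}\label{sec:exits}

We first make the notion of a minimal generalisation precise.

\begin{definition}[Closure, exit]
The \emph{closure} of $E$ is
$\cl(E)=\{f\in\F\mid y_f=v_f\text{ for all }y\in\cov(E)\}$. Write $L=\cl(E)$ and,
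for a feasible instance $y$, let
\[
\Delta(y)=\{f\in L\mid y_f\ne v_f\}.
\]
An \emph{exit} of $E$ is an inclusion-minimal set among the non-empty sets
$\Delta(y)$. The problem $\Clo(\Gamma)$ asks, given a $\Gamma$-formula, a
feasible $v$, a set $S\subseteq\F$ and a feature $i$, whether $i\in\cl(S)$.
\end{definition}

\begin{proposition}\label{prop:exit}
For every exit $M$ of $E$, the set $L\setminus M$ strictly subsumes $E$. Some
weak AXpc strictly subsumes $E$ iff $L\setminus M$ is a weak AXpc for some exit
$M$.
\end{proposition}

Two questions thus govern the test: how many exits there are, and how hard they
are to compute. The answers depend on the following conditions.

\begin{definition}[Conditions on $\Gamma$]\label{def:cond}
\leavevmode
\begin{description}
\item[\Meet] For every pair $(b,a)$ of distinct values there is a ternary
$t\in\Pol(\Gamma)$ with
\[
t(b,a,b)=t(b,b,a)=b\quad\text{and}\quad t(b,a,a)\ne b.
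\]
\item[\Rel] For every pair $(b,a)$ of distinct values there is a $5$-ary
$h\in\Pol(\Gamma)$ with $h(b,a,a,a,a)\ne b$ and
\[
h(x_0,x,y,u,x)=h(x_0,y,x,y,u)\quad\text{for all }x_0,x,y,u\in D.
\]
\item[\Sig] $\Pol(\Gamma)$ contains a Siggers operation.
\end{description}
\end{definition}

In \Meet, think of $b$ as the value in $v$. The operation keeps a change from $b$
to $a$ when its last two arguments both make it, and cancels the change when only
one does. Condition \Rel{} is a Siggers condition relative to a known feasible
instance, which is supplied as first argument. It follows from \Sig{} by ignoring
that argument. All three conditions can be checked by a finite search.

\begin{proposition}\label{prop:few}
Suppose that $\Gamma$ satisfies \Meet. Then $E$ has at most $n(|D|-1)$ exits.
Given $L$, a list of at most $n(|D|-1)$ subsets of $L$ that includes all exits can
be computed in polynomial time with one round of parallel queries to
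$\Clo(\Gamma)$.
\end{proposition}

The proof shows that an exit is determined by any one changed feature together
with its new value. Computing it takes more work, since a feasible instance that
makes this change need not change all features of the exit. We therefore query a
larger formula, whose solutions describe transformations of feasible instances.

\begin{proposition}\label{prop:many}
Suppose that $\Gamma$ violates \Meet. For every $m\ge1$ there are a
$\Gamma$-formula with $O(m)$ features, a feasible instance $v$ and a set $E$ with
at least $2^m$ exits.
\end{proposition}

\begin{proposition}\label{prop:closure}
$\Clo(\Gamma)$ is in P if $\Gamma$ satisfies \Rel, and is coNP-complete
otherwise.
\end{proposition}

\textbf{In summary}, \Meet{} controls the number of exits. When it holds, \Rel{}
controls the cost of computing them.

\section{Complexity analysis}\label{sec:complexity}

We can now classify the testing problem. Hardness is under polynomial-time
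many-one reductions.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be any finite constraint language over a finite domain with at least
two values.
\begin{enumerate}
\item If $\Gamma$ violates \Meet, then $\CPI(\Gamma)$ is $\PiP$-complete.
\item If $\Gamma$ satisfies \Meet{} and violates \Rel, then $\CPI(\Gamma)$ is
$\ThP$-complete.
\item If $\Gamma$ satisfies \Meet{} and \Rel, then $\CPI(\Gamma)$ is NP-complete.
\end{enumerate}
\end{theorem}

In the first case, exits encode the universally quantified variables of a
$\forall\exists$ formula. In the other two, we list the candidate exits and look
for a negative instance behind each of them. The theorem does not assume that
$\Gamma$ contains equality or any unary relation.

\textbf{In summary}, unless the polynomial hierarchy collapses, the test is
$\PiP$-complete precisely for the languages that allow exponentially many exits.

\section{Explanations of decision trees}\label{sec:trees}

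NP-hardness in the third case of Theorem~\ref{thm:main} is due to the classifier
alone, so it is natural to restrict the classifier too. Call $\Gamma$
\emph{conservative} if every member of $\Pol(\Gamma)$ always returns one of its
arguments. Every Boolean language is conservative. So is every language that
contains all two-or-more-element subsets of $D$ as unary relations, which is the
situation in which each feature may be given its own domain, as in~\cite{CA}.

\begin{theorem}\label{thm:tree}
Let $\Gamma$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item If $\Gamma$ satisfies \Sig, then $\TCPI(\Gamma)$ is in P if \Meet{} holds,
and is coNP-complete otherwise.
\item If $\Gamma$ violates \Sig{} and satisfies \Meet, then $\TCPI(\Gamma)$ is
NP-complete if \Rel{} holds, and is $\ThP$-complete otherwise.
\item If $\Gamma$ violates both \Sig{} and \Meet, then $\TCPI(\Gamma)$ is NP-hard
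and coNP-hard.
\item If $\Gamma$ is conservative and violates \Sig, then it violates \Meet, and
$\TCPI(\Gamma)$ is $\PiP$-complete, even for one fixed tree.
\end{enumerate}
\end{theorem}

The algorithms also apply to the search problem, for which the general bound
of~\cite{CA} is $\mathrm{FP}^{\Sigma_2^{\mathrm P}}$.

\begin{theorem}\label{thm:find}
If $\Gamma$ satisfies \Meet, then an mCPI-Xp can be found in
$\mathrm{FP}^{\mathrm{NP}}$. If $\Gamma$ also satisfies \Sig{} and $\kappa$ is a
decision tree, then one can be found in polynomial time.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|l|}
\hline
Conditions & Circuits & Decision trees & Example\\
\hline\hline
\Meet, \Sig & NP-complete & in P & $x\to y$\\
\Meet, \Rel, not \Sig & NP-complete & NP-complete & $\{R\}$ (Example~\ref{ex:four})\\
\Meet, not \Rel & $\ThP$-complete & $\ThP$-complete & $\Gamma_4$\\
\hline
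not \Meet, \Sig & $\PiP$-complete & coNP-complete & $x\wedge y\to z$\\
not \Meet, not \Sig & $\PiP$-complete & $\PiP$-complete$^{*}$ & $\Gamma_3$\\
\hline
\end{tabular}
\caption{Cost of the test. The starred entry is proved for conservative
languages; for the others we prove NP-hardness and coNP-hardness.}
\label{tab}
\end{table}

\textbf{In summary}, if $\mathrm P\neq\mathrm{NP}$, the test is polynomial for
decision trees iff \Meet{} and \Sig{} both hold. Table~\ref{tab} collects the
results on testing.

\section{Properties of constraint languages}\label{sec:languages}

We now locate some languages in the table. A \emph{near-unanimity} operation has
arity at least three, and returns $c$ whenever all its arguments but at most one
equal $c$. The median on an ordered domain is an example; it preserves
constraints such as $x\le y+c$.

\begin{proposition}\label{prop:nu}
A language with a near-unanimity polymorphism satisfies \Meet{} and \Sig.
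\end{proposition}

Over the Boolean domain the criteria have a clausal form.

\begin{proposition}\label{prop:bool}
A Boolean language satisfies \Meet{} iff one of the following families of clauses
defines all its relations:
\begin{itemize}
\item clauses with at most two literals;
\item positive clauses, implications $x\to y$ and negative unit clauses;
\item negative clauses, implications $x\to y$ and positive unit clauses.
\end{itemize}
Such a language is in the first row of Table~\ref{tab}. Any other Boolean language
is in the fourth row if it is Horn, dual Horn or affine, and in the fifth row
otherwise.
\end{proposition}

In particular $\{x\wedge y\to z\}$ and $\{x\oplus y=z\}$ are in the fourth row,
and the $\ThP$ case never arises for Boolean features. It does arise over four
values.

\begin{proposition}\label{prop:examples}
The language $\Gamma_3$ is conservative and violates \Sig. The language $\Gamma_4$
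satisfies \Meet{} and violates \Rel. Its sublanguage $\{R\}$ satisfies \Meet{} and
\Rel, and violates \Sig.
\end{proposition}

\section{Related work}

The closest work is~\cite{CA}. Besides the problem, we take from it the use of the
literals implied by an explanation, the search by repeated strict subsumption, and
the encoding of a universal variable by a choice between two features. Amadori et
al.~\cite{Amadori} study CPI-Xp's of tree ensembles for one theory, the
implications that order the thresholds. They use the fact that a box has few
one-step extensions, prove recognition $\mathrm D^{\mathrm P}$-complete when the
test of sufficiency is included, and enumerate the explanations with an NP oracle.
They credit Audemard et al.\ with those extensions, and with finding one
explanation in that setting using polynomially many NP calls.
Propositions~\ref{prop:few} and~\ref{prop:many} determine all the languages to
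which such a small neighbourhood extends. Cooper and Bousdira~\cite{CB} use
coverage-based explanations to define fairness. We know of no earlier
classification of the CPI-Xp test by constraint language, even over two values.

Subset-minimal explanations under constraints are studied in~\cite{CM,GR,ALMS},
and languages of splitting conditions for decision trees in~\cite{CCM}. Boolean
classifications are known for propositional abduction~\cite{NZ} and minimal
inference~\cite{DHN}. These are different problems from ours. The problem
$\Clo(\Gamma)$ is a variant, with a solution supplied, of the frozen variable
problem of Jonsson and Krokhin~\cite{JK}.

Two of our tools come from constraint satisfaction. The gadgets of
Lemma~\ref{lem:gadget} are the indicator problems of~\cite{JCG}. The larger formula
in the proof of Proposition~\ref{prop:few} adapts Mar\'oti's consistent families of
maps~\cite{Maroti}, which he used to shrink the domains of a CSP instance.

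\section{Conclusion}

Each finite constraint language places the CPI-Xp test in one of three complexity
classes. The $\PiP$-hardness found by Cooper and Amgoud has a single source, the
failure of \Meet, and this failure always permits the choice structure of
Example~\ref{ex:horn}.

Some questions are not settled here. For decision trees, we do not give the exact
complexity for non-conservative languages that violate both \Meet{} and \Sig. For
the search problem we prove only upper bounds. It would also be useful to know for
which languages the CPI-Xp's can be enumerated efficiently, one per coverage.

\appendix
\section{Appendix: Proofs}

We begin with three tools. For tuples $\rho^1,\dots,\rho^k\in D^r$, let
\[
\langle\rho^1,\dots,\rho^k\rangle=
\{\theta(\rho^1,\dots,\rho^k)\mid\theta\in\Pol(\Gamma)\text{ of arity }k\}.
\]
This relation contains each $\rho^l$. Call a relation \emph{expressible} if it has
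this form, with the $r$ columns $(\rho^1_i,\dots,\rho^k_i)$ non-constant and
pairwise distinct. In particular, $\langle b,a\rangle$ is an expressible unary
relation when $a\ne b$.

Our reductions use a set $A=\{\alpha_c\mid c\in D\}$ of \emph{anchor} features, with
$v_{\alpha_c}=c$. An assignment is \emph{anchored} if it agrees with $v$ on $A$.

\begin{lemma}\label{lem:gadget}
Let $Q$ be expressible and let $f_1,\dots,f_r$ be non-anchor features. There is a
$\Gamma$-formula of constant size on these features, the anchors and some private
features, such that an anchored assignment to $f_1,\dots,f_r$ and $A$ extends to a
solution iff its values on $(f_1,\dots,f_r)$ form a tuple of $Q$.
\end{lemma}

\begin{proof}
Let $Q=\langle\rho^1,\dots,\rho^k\rangle$ as above. Take one variable for each
element of $D^k$. For every $R\in\Gamma$ and every sequence of $k$ tuples of $R$,
impose $R$ on the columns of that sequence. The solutions are exactly the $k$-ary
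polymorphisms. Rename $(c,\dots,c)$ as $\alpha_c$, and rename the $i$th column of
$\rho^1,\dots,\rho^k$ as $f_i$. No variable is renamed twice. Being anchored now
expresses idempotence, and the claim is the definition of $Q$.
\end{proof}

To \emph{impose} $Q(f_1,\dots,f_r)$ means to add this gadget, with fresh private
features and shared anchors. Values for the private features can be found in
constant time.

Call a pair $(b,a)$ of distinct values \emph{minimal} if $a\in\langle b,c\rangle$
for every $c\in\langle b,a\rangle\setminus\{b\}$.

\begin{lemma}\label{lem:pair}
For all $a\ne b$ there is a binary $g\in\Pol(\Gamma)$ such that $(b,g(b,a))$ is
minimal. If \Meet{} or \Rel{} fails, then it fails at a minimal pair.
\end{lemma}

\begin{proof}
Choose $a'=g(b,a)\ne b$ with $|\langle b,a'\rangle|$ as small as possible. If
$c\in\langle b,a'\rangle\setminus\{b\}$, then $c\in\langle b,a\rangle$ and
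$\langle b,c\rangle\subseteq\langle b,a'\rangle$. The inclusion is an equality by
the choice of $a'$, so $(b,a')$ is minimal.

If $t$ witnesses \Meet{} at $(b,a')$, then $t(x,g(x,y),g(x,z))$ witnesses it at
$(b,a)$. If $h$ witnesses \Rel{} at $(b,a')$, then
$h(x_0,g(x_0,x_1),\dots,g(x_0,x_4))$ witnesses it at $(b,a)$. So a failure at
$(b,a)$ is a failure at $(b,a')$.
\end{proof}

\begin{lemma}\label{lem:patch}
Suppose that $E'$ subsumes $E$, that $y\in\cov(E')$ and that $y''\in\cov(E)$. If
$y'$ is feasible and $y'_f\in\{y_f,y''_f\}$ for all $f$, then $y'\in\cov(E')$.
\end{lemma}

\begin{proof}
Both $y$ and $y''$ agree with $v$ on $E'$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exit}}]
We have $\cov(L)=\cov(E)$, and $E'$ subsumes $E$ iff $E'\subseteq L$. A feasible $y$
lies outside $\cov(E)$ iff $\Delta(y)\ne\emptyset$. If $M=\Delta(y)$ is an exit, then
$L\setminus M$ subsumes $E$ and covers $y$, so it subsumes $E$ strictly.

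Conversely, let a weak AXpc $E'$ strictly subsume $E$, and take
$y\in\cov(E')\setminus\cov(E)$. The set $\Delta(y)$ is non-empty and disjoint from
$E'$. It contains an exit $M$, and $E'\subseteq L\setminus M$. A superset of a weak
AXpc is a weak AXpc.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:few}}]
Fix $i\in L$ and a value $a$ different from $b=v_i$. Let $t$ witness \Meet{} at
$(b,a)$. Put
\[
Z_f=\{c\in D\mid t(v_f,c,v_f)=v_f\}\quad(f\in L),\qquad Z_f=D\quad(f\notin L).
\]
Then $v_f\in Z_f$ for all $f$, and $a\in Z_i$.

Define a $\Gamma$-formula $\C^*$ on the features $(f,c)$ with $c\in Z_f$. For each
constraint $R(f_1,\dots,f_r)$ of $\C$ and each
$(c_1,\dots,c_r)\in R\cap(Z_{f_1}\times\dots\times Z_{f_r})$, it contains the
constraint $R((f_1,c_1),\dots,(f_r,c_r))$. This formula has linear size, and
$v^*_{(f,c)}=v_f$ is feasible for it. Write $\cl^*$ for closure with respect to
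$\C^*$ and $v^*$. Let
\[
S_j=\{(f,v_f)\mid f\in L\}\cup\{(j,c)\mid c\in Z_j\},\qquad
M_{i,a}=\{j\in L\mid (i,a)\in\cl^*(S_j)\}.
\]
All the sets $M_{i,a}$ can be computed with one round of queries to $\Clo(\Gamma)$,
and there are at most $n(|D|-1)$ of them. It therefore suffices to prove that
\[
\text{if $\Delta(y)$ is an exit and $y_i=a$, then }\Delta(y)=M_{i,a}.
\]

The instances $t(v,y,v)$ and $t(v,v,y)$ are feasible. They agree with $v$ wherever
$y$ does, and by the choice of $t$ they also agree with $v$ at $i$. Their
$\Delta$-sets are thus proper subsets of the exit $\Delta(y)$, and so are empty.
Hence
\begin{equation}\label{eq:kill}
y_f\in Z_f\ \text{ for all }f\in\F,\qquad
t(v_f,v_f,y_f)=v_f\ \text{ for all }f\in L.
\end{equation}

Let $j\in L\setminus\Delta(y)$, and define $u_{(f,c)}=t(v_f,c,y_f)$. On each
constraint of $\C^*$, the values of $u$ result from applying $t$ to three tuples of
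its relation. So $u$ is feasible for $\C^*$. By~\eqref{eq:kill}, $u_{(f,v_f)}=v_f$ for
$f\in L$. Since $y_j=v_j$, we have $u_{(j,c)}=t(v_j,c,v_j)=v_j$ for $c\in Z_j$. Thus
$u$ agrees with $v^*$ on $S_j$, whereas $u_{(i,a)}=t(b,a,a)\ne b$. This shows that
$j\notin M_{i,a}$.

Now let $j\in\Delta(y)$, and suppose that $j\notin M_{i,a}$. Take a feasible instance
$u$ of $\C^*$ that agrees with $v^*$ on $S_j$ and has $u_{(i,a)}\ne b$.
By~\eqref{eq:kill} we may define $y'_f=u_{(f,y_f)}$. For each constraint of $\C$, the
tuple taken by $y$ gives a constraint of $\C^*$, so $y'$ is feasible for $\C$. It
agrees with $v$ on $L\setminus\Delta(y)$ and at $j$, but not at $i$. Hence
$\emptyset\ne\Delta(y')\subsetneq\Delta(y)$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:many}}]
Let \Meet{} fail at the minimal pair $(b,a)$. Consider the expressible relation
\[
\Phi=\langle(b,b,b),(a,b,a),(b,a,a)\rangle
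=\{(t(b,a,b),t(b,b,a),t(b,a,a))\mid t\in\Pol(\Gamma)\text{ ternary}\}.
\]
We claim that no tuple of $\Phi$ has exactly one entry different from $b$. A tuple
$(b,b,c)$ with $c\ne b$ would witness \Meet{} at $(b,a)$. Suppose that an operation
$d$ gives the tuple $(c,b,b)$ with $c\ne b$. Then $c\in\langle b,a\rangle$, so
$g(b,c)=a$ for some $g\in\Pol(\Gamma)$. After replacing $d$ by $g(x,d(x,y,z))$, we have
\[
d(b,a,b)=a,\qquad d(b,b,a)=d(b,a,a)=b.
\]
For $t(x,y,z)=d(x,y,d(x,y,z))$ this gives
\[
t(b,a,b)=d(b,a,a)=b,\quad t(b,b,a)=d(b,b,b)=b,\quad t(b,a,a)=d(b,a,b)=a,
\]
again a witness of \Meet. The case $(b,c,b)$ follows by exchanging the last two
arguments of $d$. This proves the claim.

Let $X=\{s,p_1,q_1,\dots,p_m,q_m\}$, and form $\C_m$ by imposing $\Phi(p_j,q_j,s)$ for
every $j$. Let $v$ be an anchored feasible instance equal to $b$ on $X$, and put
$E=A\cup X$. Define $w(y)\in\{0,1\}^m$ by $w(y)_j=1$ iff $y_{p_j}\ne b$. For
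$w\in\{0,1\}^m$, put
\[
E_w=A\cup\{q_j\mid w_j=1\}\cup\{p_j\mid w_j=0\}\subseteq E.
\]
These sets have the following property:
\begin{equation}\label{eq:fork}
\cov(E_w)\setminus\cov(E)\text{ is non-empty, and each $y$ in it has }w(y)=w.
\end{equation}
The tuples $(a,b,a)$ and $(b,a,a)$ provide an instance in this set, with $s=a$. In any
$y\in\cov(E_w)$, the member of $\{p_j,q_j\}$ that lies in $E_w$ has value $b$. By the
claim, the other member has value $b$ iff $y_s=b$. So $y\in\cov(E)$ if $y_s=b$, and
$w(y)=w$ otherwise. This proves~\eqref{eq:fork}.

Finally, take $y\in\cov(E_w)\setminus\cov(E)$ and an exit
$\Delta(y')\subseteq\Delta(y)$. Then $y'\in\cov(E_w)\setminus\cov(E)$ too, so this exit
contains $p_j$ iff $w_j=1$. Different vectors $w$ thus give different exits.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:closure}}]
Membership in coNP is clear. For a minimal pair $(b,a)$, let $\Gamma^{b,a}$ be the
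language over $D\times D$ consisting of:
\begin{itemize}
\item for $R\in\Gamma$ and $\rho\in R$, the relation
$R_\rho=\{((\rho_1,c_1),\dots,(\rho_r,c_r))\mid(c_1,\dots,c_r)\in R\}$;
\item the unary relations $\{c\}\times D$ and $\{(c,c)\}$ for $c\in D$;
\item the unary relation $\{(b,a)\}$.
\end{itemize}
We first show that $\Gamma^{b,a}$ has a Siggers polymorphism iff \Rel{} holds at
$(b,a)$. Given such a polymorphism $\sigma$, the equation
\begin{equation}\label{eq:lift}
\sigma((x_0,x_1),\dots,(x_0,x_4))=(x_0,h(x_0,x_1,\dots,x_4))
\end{equation}
defines an operation $h$, since $\sigma$ preserves $\{x_0\}\times D$. The relations
$R_\rho$ make $h$ a polymorphism of $\Gamma$. The singleton relations make it
idempotent and give $h(b,a,a,a,a)=a$. It inherits the required identity from $\sigma$.

Conversely, let $h$ witness \Rel{} at $(b,a)$. By minimality, some $g\in\Pol(\Gamma)$
satisfies $g(b,h(b,a,a,a,a))=a$. After replacing $h$ by $g(x_0,h(x_0,\dots,x_4))$ we
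have $h(b,a,a,a,a)=a$. Define $\sigma$ by~\eqref{eq:lift} when its arguments have the
same first coordinate, and as a fixed constant otherwise. It preserves $\Gamma^{b,a}$,
since each position of each relation has a fixed first coordinate. It is a Siggers
operation, since both sides of the identity have the same set of arguments.

Suppose that \Rel{} holds, and let $b=v_i$. If $y\in\cov(S)$, then $g(v,y)\in\cov(S)$
for every binary $g\in\Pol(\Gamma)$. By Lemma~\ref{lem:pair}, therefore,
$i\notin\cl(S)$ iff some $y\in\cov(S)$ has $y_i=a$ with $(b,a)$ minimal. For a given
$a$, this is an instance of $\CSP(\Gamma^{b,a})$. Indeed, replace the relation $R$ of
each constraint by $R_\rho$, where $\rho$ is the tuple taken by $v$. Constrain each
$f\in S$ by $\{(v_f,v_f)\}$, and constrain $i$ by $\{(b,a)\}$.
Property~\ref{p:csp} now puts $\Clo(\Gamma)$ in P.

Suppose instead that \Rel{} fails, and so fails at a minimal pair $(b,a)$. Then
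$\CSP(\Gamma^{b,a})$ is NP-complete. We reduce it to the complement of $\Clo(\Gamma)$.
Discard the variables that occur in no constraint. Each constraint prescribes the
first coordinates of its variables. If two prescriptions conflict, the instance is
unsatisfiable. Otherwise they define an assignment $v$. If no variable is constrained
by $\{(b,a)\}$, then $f\mapsto(v_f,v_f)$ is a solution. In both of these cases we output
a fixed instance with the correct answer.

In the remaining case, merge all variables constrained by $\{(b,a)\}$ into one feature
$i$. Let $\C$ consist of the constraints of the form $R_\rho$, with $R_\rho$ replaced by
$R$; then $v$ is feasible for $\C$. Let $S$ be the set of variables constrained by some
$\{(c,c)\}$. The original instance is satisfiable iff some $y\in\cov(S)$ has $y_i=a$. By
minimality, and by applying an operation $g$ to $(v,y)$, this holds iff some
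$y\in\cov(S)$ has $y_i\in\langle b,a\rangle\setminus\{b\}$. Impose $\langle b,a\rangle$ on
$i$, and extend $v$ to the gadget. The last condition becomes $i\notin\cl(S\cup A)$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:tree} follow from one lemma of upper bounds and
three reductions.

\begin{lemma}\label{lem:upper}
$\CPI(\Gamma)$ and $\TCPI(\Gamma)$ are in $\PiP$. They are in $\ThP$ under \Meet, and
in NP under \Meet{} and \Rel. Moreover, $\TCPI(\Gamma)$ is in coNP under \Sig, and in P
under \Meet{} and \Sig.
\end{lemma}

\begin{proof}
The answer is no iff there are $E'$ and $y\in\cov(E')\setminus\cov(E)$ such that
$E'\subseteq\cl(E)$ and $E'$ is a weak AXpc. The last two conditions are in coNP, which
gives the bound $\PiP$.

Under \Sig, Property~\ref{p:csp} applies to $\Gamma$ extended by all singleton unary
relations. So we can decide in polynomial time whether a partial assignment has a
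feasible extension. This decides membership in a closure. For a decision tree it also
decides whether $E'$ is a weak AXpc, with one test for each negative leaf. The bound
coNP follows.

Under \Meet, use three rounds of queries. The first computes $L$. The second computes
the list of Proposition~\ref{prop:few}. The third makes two tests for each $M$ in the
list:
\begin{enumerate}
\item[(i)] $M\not\subseteq\cl(L\setminus M)$, that is, $L\setminus M$ strictly subsumes $E$;
\item[(ii)] $L\setminus M$ is a weak AXpc.
\end{enumerate}
By Proposition~\ref{prop:exit}, the answer is yes iff no $M$ passes both. This gives
$\ThP$ by Property~\ref{p:theta}. Under \Rel, everything except (ii) takes polynomial
time by Proposition~\ref{prop:closure}. A yes-answer is then certified by one negative
instance in $\cov(L\setminus M)$ for each $M$ that passes (i). Under \Sig, for a decision
tree, (ii) takes polynomial time as well.
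\end{proof}

In the reductions below $\kappa$ has the classes $0$ and $1$, with $\kappa(v)=1$. If
$\kappa$ is required to be non-constant on feasible instances, one can add an
unconstrained feature to $A$ without affecting the proofs.

\begin{lemma}\label{lem:fork}
If $\Gamma$ violates \Meet, then $\CPI(\Gamma)$ is $\PiP$-hard and $\TCPI(\Gamma)$ is
coNP-hard.
\end{lemma}

\begin{proof}
Let $\forall w\,\exists z\,\varphi(w,z)$ be a quantified Boolean formula with
$w\in\{0,1\}^m$. Take $\C_m$, $v$, $X$ and $E$ from the proof of
Proposition~\ref{prop:many}. Add an unconstrained feature $z_l$, with $v_{z_l}=b$, for
each existential variable. Put $z(y)_l=1$ iff $y_{z_l}\ne b$. Let $\kappa(y)=0$ iff
\begin{itemize}
\item $y$ is not anchored, or
\item $y$ differs from $v$ on $X$ and $\varphi(w(y),z(y))$ is true.
\end{itemize}
Then $E$ is a weak AXpc.

If the quantified formula is false, choose $w$ with $\varphi(w,\cdot)$ unsatisfiable.
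By~\eqref{eq:fork}, $E_w$ is a weak AXpc that strictly subsumes $E$.

Suppose that the formula is true and that a weak AXpc $E'$ strictly subsumes $E$. Take
$y\in\cov(E')\setminus\cov(E)$. Being positive, $y$ is anchored, so it differs from $v$
on $X$. Choose values for the features $z_l$ that satisfy $\varphi(w(y),\cdot)$.
Substitute them in $y$ to get $y'$, and in $v$ to get $y''\in\cov(E)$. By
Lemma~\ref{lem:patch}, the negative instance $y'$ is in $\cov(E')$, a contradiction.
This proves $\PiP$-hardness.

For trees, take a 3-CNF formula on $w$ with clauses $\gamma_1,\dots,\gamma_k$. Let
$\varphi(w,z)$, for $z\in\{0,1\}^k$, say that $z$ is non-zero and $w$ falsifies
$\gamma_l$, where $l$ is the first index with $z_l=1$. Then
$\forall w\,\exists z\,\varphi$ holds iff the 3-CNF formula is unsatisfiable. A tree of
size $O(mk)$ computes $\kappa$. It scans $A$, then scans $X$ up to the first difference
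from $v$, then scans the $z_l$ up to the first value other than $b$, and finally tests at
most three features $p_j$.
\end{proof}

When \Sig{} fails, constraints can do the work of a circuit. Take $B$ and $\pi$ from
Property~\ref{p:trivial}. Let $Q$ be a Boolean relation with no constant coordinate and
no two identical coordinates. Its preimage under $\pi$ is closed under $\Pol(\Gamma)$, so
it is generated by its own tuples and is expressible. This applies to the graph of NAND.

Write a Boolean formula $\psi$ as a NAND circuit in which every input feeds a gate. Let
$G(\psi)$ be the $\Gamma$-formula with a feature for each input and each gate, in which the
preimage of the graph of NAND is imposed at each gate. Every assignment of values in $B$
to the inputs extends, in polynomial time, to an anchored solution. In every anchored
solution, the images under $\pi$ of the inputs and gates form a correct evaluation of
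the circuit.

\begin{lemma}\label{lem:theta}
$\CPI(\Gamma)$ is NP-hard for every $\Gamma$, and is $\ThP$-hard if $\Gamma$ violates
\Rel. If $\Gamma$ violates \Sig, both statements hold for $\TCPI(\Gamma)$.
\end{lemma}

\begin{proof}
Take instances $(\C^j,v^j,S^j,i_j)$ of $\Clo(\Gamma)$ on disjoint sets of features, and
Boolean formulas $\psi_j$, for $1\le j\le m$. Write $\cl^j$ for closure in the $j$th
instance. We construct an input whose answer is yes iff
\begin{equation}\label{eq:all}
\text{for every $j$:}\qquad i_j\notin\cl^j(S^j)\ \Longrightarrow\ \psi_j\text{ is satisfiable}.
\end{equation}

Take the union of the formulas $\C^j$, and add fresh anchors $A$ and a fresh block $Y_j$
of features for each $j$. In the circuit case, $Y_j$ consists of unconstrained features
encoding the variables of $\psi_j$, and an assignment \emph{accepts} $j$ if it encodes a
model of $\psi_j$. In the tree case, we add $G(\psi_j)$ and let $Y_j$ be its non-anchor
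features. An assignment then accepts $j$ if the output feature has a value in
$\pi^{-1}(1)$. In both cases, some anchored solution of the block accepts $j$ iff $\psi_j$
is satisfiable.

Let $v$ be an anchored feasible instance extending all the $v^j$. Put
$S=A\cup\bigcup_jS^j$ and $E=S\cup\{i_1,\dots,i_m\}$. Let $\kappa(y)=0$ iff
\begin{itemize}
\item $y$ differs from $v$ on $S$, or
\item $y_{i_j}\ne v_{i_j}$ for some $j$, and $y$ accepts the least such $j$.
\end{itemize}
In the tree case this is a decision tree of linear size. In both cases $E$ is a weak
AXpc.

If~\eqref{eq:all} fails at $j$, then $i_j\notin S$, and $E\setminus\{i_j\}$ is a weak AXpc
because no anchored feasible instance accepts $j$. It strictly subsumes $E$ because
$i_j\notin\cl^j(S^j)$.

Conversely, let a weak AXpc $E'$ strictly subsume $E$, and take
$y\in\cov(E')\setminus\cov(E)$. Being positive, $y$ agrees with $v$ on $S$. Let $j$ be least
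with $y_{i_j}\ne v_{i_j}$; then $i_j\notin\cl^j(S^j)$. If $\psi_j$ were satisfiable, we could
substitute an accepting solution of the block $Y_j$ in both $y$ and $v$.
Lemma~\ref{lem:patch} would then give a negative instance in $\cov(E')$.
So~\eqref{eq:all} fails at $j$.

For NP-hardness take $m=1$, a single unconstrained feature $i_1$, and $S^1=\emptyset$.
Then~\eqref{eq:all} says that $\psi_1$ is satisfiable. If \Rel{} fails, take
$\chi_1,\dots,\chi_{2m}$ as in Property~\ref{p:theta}. By Proposition~\ref{prop:closure}, we
can arrange that $i_j\notin\cl^j(S^j)$ iff $\chi_{2j-1}$ is satisfiable. With
$\psi_j=\chi_{2j}$, condition~\eqref{eq:all} says that the number of satisfiable formulas is
even.
\end{proof}

\begin{lemma}\label{lem:cons}
If $\Gamma$ is conservative and violates \Sig, then it violates \Meet, and
$\TCPI(\Gamma)$ is $\PiP$-hard for one fixed tree.
\end{lemma}

\begin{proof}
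In Property~\ref{p:trivial}, keep one element of each fibre of $\pi$. By conservativity,
these two elements form a set closed under $\Pol(\Gamma)$. We may therefore assume that
$B=\{0,1\}$ and that every member of $\Pol(\Gamma)$ is a projection on $B$. No projection
witnesses \Meet{} at $(0,1)$. Moreover, the relation
\[
\Lambda=\{(0,0,0,0),\ (0,0,0,1),\ (1,1,0,1),\ (1,0,1,0)\}
\]
is expressible.

Given $\forall w\,\exists z\,\varphi(w,z)$ with $w\in\{0,1\}^m$ and $m\ge1$, take $G(\varphi)$,
with input features $w_j,z_l$ and output feature $o$. Add features $s,p_j,q_j$ and impose
$\Lambda(s,p_j,q_j,w_j)$ for each $j$. Let $v$ be an anchored feasible instance that is $0$ on
$s$ and on all $p_j,q_j,w_j,z_l$. Put $E=A\cup\{s\}$. Let $\kappa(y)=0$ iff $y$ is not anchored
or $y_s=y_o=1$. This is a tree that does not depend on $\varphi$, and $E$ is a weak AXpc.

Suppose that $\varphi(w^*,\cdot)$ is unsatisfiable, and let
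\[
E'=A\cup\{q_j\mid w^*_j=1\}\cup\{p_j\mid w^*_j=0\}.
\]
By the definition of $\Lambda$, the set $E'$ subsumes $E$ and covers an instance with $s=1$.
Every instance in $\cov(E')$ with $s=1$ gives the features $w_j$ the values $w^*_j$, and hence
has $o=0$. So $E'$ is a weak AXpc that strictly subsumes $E$.

Suppose that the quantified formula is true and that a weak AXpc $E'$ strictly subsumes $E$.
Take $y\in\cov(E')\setminus\cov(E)$. It is anchored and has $y_s=1$. Choose an anchored solution
of $G(\varphi)$ with $o=1$ that agrees with $y$ on all $w_j$, and substitute it in $y$. The
result $y'$ is negative. It is feasible, because the gadgets for $\Lambda$ share only the $w_j$
and the anchors with $G(\varphi)$.

Obtain $y''$ from $y'$ by setting $s$ and all $p_j,q_j$ to $0$ and reassigning the private
features of the gadgets for $\Lambda$. This is possible because $\Lambda$ contains $(0,0,0,0)$
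and $(0,0,0,1)$. Then $y''\in\cov(E)$. The instance $y'$ agrees with $y''$ on the features of
$G(\varphi)$, and with $y$ elsewhere. Lemma~\ref{lem:patch} gives $y'\in\cov(E')$, a
contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The upper bounds are in Lemma~\ref{lem:upper}. Hardness follows from Lemma~\ref{lem:fork} in
the first case, and from Lemma~\ref{lem:theta} in the other two.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tree}}]
The upper bounds are again in Lemma~\ref{lem:upper}. For hardness, use Lemma~\ref{lem:fork} in
case~1, Lemma~\ref{lem:theta} in case~2, both of these in case~3, and Lemma~\ref{lem:cons} in
case~4.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:find}}]
Start with the weak AXpc $E=\F$. While some $M$ passes tests (i) and (ii) of
Lemma~\ref{lem:upper}, replace $E$ by $L\setminus M$. Each replacement strictly shrinks the
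closure, so we reach a CPI-Xp after at most $n$ of them. Then consider its features in turn, and
delete each one whose deletion leaves a weak AXpc. The coverage cannot grow, since it was
maximal. The result is a CPI-Xp with no proper subset that is a weak AXpc, so it is an mCPI-Xp.
All queries are in NP or coNP, and they take polynomial time for a decision tree under \Sig.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nu}}]
Let $\theta$ be a near-unanimity polymorphism of arity $k$. It cannot act as a projection modulo
$\pi$, so \Sig{} holds by Property~\ref{p:trivial}. Given $a\ne b$, let $r$ be least such that
$\theta(a,\dots,a,b,\dots,b)\ne b$ when the first $r$ arguments are $a$. Then $2\le r\le k$. Put
$t(x,y,z)=\theta(y,\dots,y,z,x,\dots,x)$, with $r-1$ copies of $y$. We have
$t(b,a,b)=b\ne t(b,a,a)$ by the choice of $r$, and $t(b,b,a)=b$ by near-unanimity.
\end{proof}

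\begin{proof}[\textbf{Proof of Proposition~\ref{prop:bool}}]
We use two standard facts from Post's classification~\cite{Post,BCRV}. First, the three families
of clauses define exactly the relations preserved by majority, by $x\vee(y\wedge z)$ and by
$x\wedge(y\vee z)$, respectively. Second, if $\Pol(\Gamma)$ contains none of these operations,
then it consists only of conjunctions of variables, only of disjunctions of variables, or only of
affine functions.

Majority witnesses \Meet{} at both pairs. The operation $x\vee(y\wedge z)$ witnesses it at
$(b,a)=(0,1)$, and its variant $y\vee(z\wedge x)$ witnesses it at $(1,0)$. The third operation is
dual. Conversely, a conjunction $t$ with $t(1,0,1)=t(1,1,0)=1$ is the first projection, so it
fails at $(1,0)$. Disjunctions fail at $(0,1)$ by duality. An idempotent affine $t$ satisfies
$t(b,a,a)=t(b,a,b)\oplus t(b,b,a)\oplus b$, so it fails too.

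Finally, \Sig{} holds iff $\Pol(\Gamma)$ contains an operation other than a projection, that is,
iff $\Gamma$ is bijunctive, Horn, dual Horn or affine~\cite{Schaefer,BKW}. This includes the three
families. The remaining claims follow because Boolean languages are conservative.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:examples}}]
Let $\theta\in\Pol(\Gamma_3)$, and for a tuple $x$ let $I(x)=\{l\mid x_l=\theta(x)\}$. If a tuple
$y$ is constantly $c'$ on $I(x)$, then preservation of the rule with premise value $\theta(x)$ and
conclusion value $c'$ gives $\theta(y)=c'$. So no two sets $I(x),I(x')$ are disjoint: otherwise a
tuple equal to $0$ on one and to $1$ on the other would have two images. In particular
$I(x)\ne\emptyset$, so $\Gamma_3$ is conservative. A Siggers operation has the same value on
$(0,1,2,0)$ and $(1,0,1,2)$. These tuples differ in every position, so their sets would be
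disjoint. Thus \Sig{} fails.

Now consider $\Gamma_4$. An operation $\theta$ preserves $R$ if $\pi(\theta(x))=\pi(x_l)$ for a
fixed $l$. It also preserves $N$ if, in addition, $\theta(x)\le x_l$ whenever all arguments are in
$\{0,1\}$. Let $\bar b$ be the element other than $b$ with $\pi(\bar b)=\pi(b)$. For
$(b,a)\ne(0,1)$, take the first projection, modified by $t(b,a,a)=\bar b$. For $(b,a)=(0,1)$, take
the second projection, modified by $t(0,1,0)=0$. These operations witness \Meet{} for $\Gamma_4$,
and hence for $\{R\}$. The first $5$-ary projection, modified by $h(b,a,a,a,a)=\bar b$, witnesses
\Rel{} for $\{R\}$.

The formula $\exists y,z\,(R(x,y,z)\wedge R(x',y,z))$ defines $\pi(x)=\pi(x')$. Every polymorphism
of $R$ therefore induces a polymorphism of the Boolean one-in-three relation, and these are all
projections~\cite{BKW}. No projection is a Siggers operation, so $\{R\}$ violates \Sig. For the
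same reason, any $h\in\Pol(\Gamma_4)$ satisfying the identity of \Rel{} induces the first
projection. Apply $h$ to the tuples $(0,0),(1,2),(1,2),(1,2),(1,2)$ of $N$. The second coordinate
of the result is in $\{0,1\}$, so the first coordinate $h(0,1,1,1,1)$ is $0$. Thus $\Gamma_4$
violates \Rel{} at $(0,1)$.
\end{proof}

\end{document}
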